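# Label Comparisons in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An annotator who cannot pick the best of $k$ labels may still be able to say which of two labels is better. Yona, Moran, Elidan and Globerson showed that, for linear classifiers on the line, such comparisons save a factor of about $k$ over simulating label queries. They left higher dimensions open. We show that under every isotropic log-concave distribution on $\mathbb R^d$, a $k$-class linear classifier can be learned to error $\varepsilon$ in polynomial time from $O(kd\log(k/\varepsilon))$ comparisons, while simulating any argmax learner costs $\Omega(k^2d\log(1/\varepsilon))$. The target is arbitrary, and its label neighborhood graph may be unknown and complete. Our learner predicts the whole ranking of the labels, and for that task its query complexity is optimal up to a constant. For classification it is optimal when $d$ is fixed or $\varepsilon\le k^{-\Omega(1)}$. We also show that some distributional assumption is necessary: for every $d\ge3$, the distribution-free comparison complexity is $\Theta(k^2d/\varepsilon)$, which simulation already attains.

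## 1 Introduction

Labeling an example is expensive when the list of possible labels is long. A cheaper request is a *label comparison*, in which the annotator sees one example and two labels and reports which label fits better. A tournament of $k-1$ comparisons reveals the best label, so any algorithm that asks for labels (*argmax queries*) can be simulated at a $(k-1)$-fold cost. We study when a learner can avoid this cost.

Yona et al. (2022) gave the first answer. They considered linear classifiers on the line, written homogeneously with $d=2$. They proved that $\tilde O(k\log\frac1\varepsilon)$ comparisons suffice, whereas simulation needs $\tilde\Omega(k^2\log\frac1\varepsilon)$. Their learner finds the graph of classes that share a decision boundary and solves one binary problem per edge. In higher dimensions they left open how to find this graph. Moreover, for $d\ge4$ the graph can be complete, as it is when the weight vectors are the vertices of a cyclic polytope. Even for Gaussian data, the best bound we know of for arbitrary targets is the $\tilde O(k^2d\log\frac1\varepsilon)$ obtained by learning every pair separately.

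Our first result is negative. Without assumptions on the distribution, the advantage of comparisons disappears as soon as $d\ge3$. The same construction shows that full rankings do not reduce the worst-case passive sample complexity in these dimensions, which answers another question of Yona et al.

Our main result is that for log-concave distributions the advantage is present in every dimension and for every target.

| Setting | Comparisons | Simulating argmax |
|---|---|---|
| $d=2$, distribution-free (Yona et al.) | $O(k\log\frac k\varepsilon)$ | $\tilde\Omega(k^2\log\frac1\varepsilon)$ |
| $d\ge3$, distribution-free (Theorem 4.1) | $\Theta(k^2d/\varepsilon)$ | $\Theta(k^2d/\varepsilon)$ |
| $d\ge2$, isotropic log-concave (Theorem 5.1) | $O(kd\log\frac k\varepsilon)$ and $\Omega(kd\log\frac1\varepsilon+k\log k)$ | $\Omega(k^2d\log\frac1\varepsilon)$ |

Comparing labels $i$ and $j$ reveals the direction of $w_j-w_i$, but not its length. One would like to learn a few directions and triangulate the rest. However, the weight vectors may be nearly collinear, and their distances may differ by arbitrarily large factors, so their positions cannot be recovered stably. We prove that their *directions* can: $13k$ adaptively chosen approximate directions determine all $\binom k2$, with only a polynomial loss in accuracy. This reduces the multiclass problem to $13k$ binary ones.

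## 2 Related Work

**Label comparisons.** The model, the simulation benchmark and the idea of solving only some of the binary problems are due to Yona et al. (2022). They use one problem for each pair of neighboring classes. We choose problems from which all the others can be computed.

**Active learning of halfspaces.** Dasgupta (2004) showed that points in convex position defeat distribution-free active learning, and the hard instance in Section 4 builds on his example. Balcan and Long (2013) gave an efficient learner for log-concave distributions. We combine it with the classical center-of-gravity method (see Bertsimas and Vempala, 2004). Splitting the version space by volume is also used by Gonen et al. (2013). The lower bounds in Section 5 use the counting method of Kulkarni et al. (1993).

**Multiclass classifiers and rankings.** Fotakis et al. (2022) learn linear label rankings passively under the Gaussian distribution. Diakonikolas et al. (2026) study passive multiclass learning with noise, using one halfspace for every pair of labels. They also exhibit targets whose approximation forces exponentially separated weights, a degeneracy that our algorithm must handle.

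**Other restricted feedback.** Kane et al. (2017) compare two instances rather than two labels. Hanneke et al. (2026) and Hutton et al. (2026) study PAC learning from one bit per example, where the bit depends only on the correct label. Our upper bound relies on comparisons between incorrect labels.

**Locations from directions.** Recovering points from pairwise directions is a standard problem in computer vision (Özyeşil and Singer, 2015; Hand et al., 2015). That work recovers positions from a given measurement graph, under nondegeneracy conditions. We choose the measurements adaptively, recover only directions, and allow every configuration.

## 3 Preliminaries

**Linear classifiers.** Throughout, $k,d\ge2$. A target in $\mathcal H^{k,d}$ is a matrix $W$ with rows $w_1,\dots,w_k\in\mathbb R^d$. An argmax query at $x$ returns $y_W(x)$, the smallest index maximizing $\langle w_i,x\rangle$. A comparison query returns
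$$A(x,i,j)=\mathbf 1[\langle w_i,x\rangle>\langle w_j,x\rangle].$$

**Losses.** Under a distribution $\mathcal D$, the *error* of $h:\mathbb R^d\to[k]$ is $\Pr[h(x)\ne y_W(x)]$. The *ranking error* of a predictor $g$ of comparisons is
$$\Pr[\exists i,j:\ g(x,i,j)\ne A(x,i,j)].$$
Predicting the smallest label that is unbeaten according to $g$ gives a classifier whose error is at most the ranking error.

**Learners.** An active learner receives an i.i.d. unlabeled pool, whose size does not depend on the target, and makes adaptive queries at pool points. For every target it must achieve loss at most $\varepsilon$ with probability at least $1-\delta$. Unless stated otherwise, $\delta=1/8$. As in Yona et al., simulating an argmax learner costs $k-1$ comparisons per query. Running times count real arithmetic operations, and all implicit constants are absolute.

**Log-concave distributions.** A distribution is *isotropic* if it has mean zero and identity covariance. Log-concavity is preserved by linear maps and by conditioning on convex sets.

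**Fact 3.1** (Lovász and Vempala, 2007; Balcan and Long, 2013, Lemmas 2 and 3). *There are constants $c_0,c_1>0$ such that, for every isotropic log-concave $x$ and all unit vectors $u,v$:*

1. *$\langle u,x\rangle$ has density at most $1$, and is positive with probability at least $1/e$.*
2. *The projection of $x$ on any plane has density at least $c_0$ on the centered disc of radius $1/9$.*
3. *$\Pr[\operatorname{sign}\langle u,x\rangle\ne\operatorname{sign}\langle v,x\rangle]\ge c_1\|u-v\|$.*

## 4 Distribution-Free Learning

We begin with learners that must succeed under every distribution.

**Theorem 4.1.** *Let $d\ge3$ and $\varepsilon\le1/256$.*

1. *Passively learning $\mathcal H^{k,d}$ takes $\Theta(kd/\varepsilon)$ examples, whether each example comes with its argmax or with all comparisons.*
2. *Actively learning $\mathcal H^{k,d}$ takes $\Theta(kd/\varepsilon)$ argmax queries, or $\Theta(k^2d/\varepsilon)$ comparisons.*

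*Proof.* The upper bounds follow from the standard leave-one-out argument for support vectors (cf. Daniely and Shalev-Shwartz, 2014). For each labeled example $(x,y)$, require $\langle w_y-w_j,x\rangle\ge1$ for $j<y$ and $\langle w_y-w_j,x\rangle\ge0$ for $j>y$. A multiple of the target is feasible. Return the unique feasible matrix of least Frobenius norm.

By the optimality conditions and Carathéodory's theorem, at most $kd$ constraints determine this matrix. Hence at most $kd$ of any $m+1$ examples are misclassified when left out, and the expected error from $m$ examples is at most $kd/(m+1)$. Markov's inequality and simulation give all the upper bounds.

For the lower bounds, put
$$K=k-1,\qquad B=\lfloor(d-1)/2\rfloor,\qquad n=\lfloor K/(4\varepsilon)\rfloor\ge64K.$$
Let $\mathcal D$ be uniform on the points $(1,z,\dots,z^{d-1})$ for $z\in[Bn]$, and split $[Bn]$ into $B$ blocks of size $n$. Name the labels $0,\dots,K$. Independently for each label $j\ge1$ and block $b$, hide a uniformly random point $z_{jb}$ in block $b$. With $R=(Bn)^{2B}$, define the scores
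$$f_0=0,\qquad f_j(z)=(4R)^j\Big(\tfrac12-\prod_{b=1}^B(z-z_{jb})^2\Big).$$
These polynomials have degree at most $d-1$, so they define a target in $\mathcal H^{k,d}$.

On the support, the bracket has absolute value in $[\frac12,R]$, and it is positive exactly at the hidden points of $j$. Therefore $|f_j|>|f_i|$ whenever $i<j$. Comparing $i$ and $j$ at $z$ thus amounts to one *probe*: is $z$ a hidden point of $j$? The correct label at $z$ is the largest $j$ hiding there, or $0$ if there is none.

We claim that $Q$ probes find at most $4Q/n$ of the $z_{jb}$ in expectation. Given the history, an unfound $z_{jb}$ is uniform over the positions of its block not yet probed for $j$. A probe preceded by fewer than $n/2$ probes for the same pair $(j,b)$ therefore finds it with probability at most $2/n$. At most $2Q/n$ pairs receive more than $n/2$ probes, and the claim follows.

Now let a successful learner make $q$ probes and output $h$. Append a probe for label $h(z)$ at each of the first $2KB$ points with $h(z)\neq0$. The expected number of coinciding pairs of hidden points is $B\binom K2/n\le KB/128$. So, with probability at least $3/4$, both of the following hold:

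- Between $3KB/4$ and $KB$ points have a nonzero label.
- $h$ errs on at most $\varepsilon Bn\le KB/4$ points.

In this event the appended probes cover every point with $h(z)\ne0$, and they find at least $KB/2$ hidden points. Hence $4(q+2KB)/n\ge3KB/8$, which gives
$$q\ge KBn/16=\Omega(k^2d/\varepsilon).$$
Finally, $K$ probes reveal the entire ranking at a point. So $Bn/16=\Omega(kd/\varepsilon)$ fully ranked points are necessary, even if they are chosen adaptively. ∎

## 5 Active Learning under Log-Concave Distributions

**Theorem 5.1.** *There is a constant $\varepsilon_0>0$ such that the following hold for all $k,d\ge2$, all $\varepsilon\le\varepsilon_0$ and every isotropic log-concave distribution $\mathcal D$ on $\mathbb R^d$.*

1. *$\mathcal H^{k,d}$ can be learned to ranking error $\varepsilon$, with probability $1-\delta$, from $O\big(kd\log\frac{k}{\varepsilon\delta}\big)$ comparisons. The learner need not know $\mathcal D$. Its pool size and running time are polynomial in $k,d,1/\varepsilon,1/\delta$.*
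2. *Achieving error $\varepsilon$ requires $\Omega(kd\log\frac1\varepsilon)$ queries, even if both kinds are allowed. Hence simulating any argmax learner costs $\Omega(k^2d\log\frac1\varepsilon)$ comparisons.*
3. *With comparisons alone, error $\varepsilon$ requires $\Omega(kd\log\frac1\varepsilon+k\log k)$ queries, and ranking error $\varepsilon$ requires $\Omega(kd\log\frac k\varepsilon)$.*

*The lower bounds hold even if the learner knows $\mathcal D$ and has an arbitrarily large pool.*

We first solve a geometric completion problem, then use it in a reduction to binary learning, and then prove the theorem.

### 5.1 Completing a table of slopes

**Definition 5.2** (Slope table). Let $t_1<\dots<t_k$ be real numbers and let $w_1,\dots,w_k\in\mathbb R^d$. Their *slopes* are
$$s_{ij}=\frac{w_j-w_i}{t_j-t_i}\qquad(i<j).$$
A table $(\tilde s_{ij})$ is *$\eta$-accurate* if $\|\tilde s_{ij}-s_{ij}\|\le\eta$ for all $i<j$.

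The algorithm may read entries of the table, but it sees neither the $t_i$ nor the $w_i$. Call $r\in[k-1]$ a *step*. It has length $\ell_r=t_{r+1}-t_r$, slope $s_r=s_{r,r+1}$ and table entry $\tilde s_r$. For a set $I$ of steps, let $\ell(I)$ be its total length. Then
$$s_{ij}=\sum_{r\in I}\frac{\ell_r}{\ell(I)}\,s_r,\qquad I=[i,j-1].\tag{1}$$

The ratio of two lengths matters in (1) only if the two steps have different slopes and neither is negligibly short. We show that in this case the ratio can be measured. Given $\gamma\in(0,1)$, set
$$\theta=\frac\gamma{10},\qquad\lambda=\frac\gamma{30k},\qquad\tau=\frac{\lambda\theta}8,\qquad\zeta=\frac{\lambda^2}3,\qquad\eta=\frac{\tau\zeta}2=\Theta\Big(\frac{\gamma^4}{k^3}\Big).\tag{2}$$

**Lemma 5.3** (Pair test). *Suppose the table is $\eta$-accurate, $r<r'$, and $\|\tilde s_r-\tilde s_{r'}\|>\theta$. By reading at most four more entries, one can produce one of the following:*

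- **(R)** *a correct assertion that $\ell_r\le3\lambda\,\ell([r,r'])$;*
- **(L)** *a correct assertion that $\ell_{r'}\le3\lambda\,\ell([r,r'])$;*
- **(E)** *an estimate of $\ell_r/\ell_{r'}$ that is correct within a factor $e^{\lambda}$.*

*Proof.* Call a triple $i<m<j$ *bent* if $\|\tilde s_{im}-\tilde s_{mj}\|\ge\tau$. If it is not bent, then $\|s_{im}-s_{mj}\|<2\tau$. With $\pi=(t_m-t_i)/(t_j-t_i)$ we have $s_{ij}=\pi s_{im}+(1-\pi)s_{mj}$, and so
$$\big\|(\tilde s_{ij}-\tilde s_{mj})-\pi(\tilde s_{im}-\tilde s_{mj})\big\|\le2\eta.$$
For a bent triple, the quotient $\|\tilde s_{ij}-\tilde s_{mj}\|/\|\tilde s_{im}-\tilde s_{mj}\|$, truncated to $[0,1]$, therefore estimates $\pi$ within $2\eta/\tau=\zeta$.

Write $(a,b,c,f)=(r,r+1,r',r'+1)$. Read the entries $ac$, $af$, $bf$ and, if $b<c$, also $bc$. Let
$$\alpha=\frac{\ell_r}{t_f-t_a},\qquad\beta=\frac{\ell_{r'}}{t_f-t_a},\qquad\mu=1-\alpha-\beta.$$
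By assumption, $\|s_{ab}-s_{cf}\|\ge\theta-2\eta\ge\theta/2$.

At least one of $(a,b,f)$ and $(a,c,f)$ is bent. Otherwise $s_{af}$ would be within $2\tau$ of both $s_{ab}$ and $s_{cf}$, which is impossible since $4\tau<\theta/2$. The two cases are mirror images, so assume that $(a,b,f)$ is bent. It gives $\tilde\alpha$ with $|\tilde\alpha-\alpha|\le\zeta$. If $\tilde\alpha\le2\lambda$, return (R). Otherwise $\alpha\ge\lambda$, and we go on to estimate $\beta$.

If $(a,c,f)$ is bent, it gives $\beta$ within $\zeta$. If it is not, then $b<c$ and
$$\alpha(s_{ab}-s_{cf})=(\alpha+\mu)(s_{ac}-s_{cf})-\mu(s_{bc}-s_{cf}).$$
The left side has norm at least $\lambda\theta/2=4\tau$, and the first term on the right has norm less than $2\tau$. So $(b,c,f)$ is bent. It gives $\beta/(1-\alpha)$ within $\zeta$, and we multiply this estimate by $1-\tilde\alpha$.

In both cases we obtain $\tilde\beta$ with $|\tilde\beta-\beta|\le2\zeta\le\lambda$. If $\tilde\beta\le2\lambda$, return (L). Otherwise $\alpha,\tilde\alpha,\beta,\tilde\beta$ are all at least $\lambda$, so
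$$\Big|\ln\frac{\tilde\alpha}{\tilde\beta}-\ln\frac\alpha\beta\Big|\le\frac{3\zeta}\lambda=\lambda.$$
Return (E) with the estimate $\tilde\alpha/\tilde\beta$. ∎

Algorithm 1 schedules the tests so that each outcome occurs fewer than $k$ times.

> **Algorithm 1: CompleteSlopes**
>
> **Input:** an accuracy $\gamma$ and access to a table $(\tilde s_{ij})$.
>
> 1. Read $\tilde s_r$ for every step $r$. Start with a forest on the steps that has no edges and no marks.
> 2. Visit the pairs $r<r'$ in nondecreasing order of $r'-r$. Skip the pair if $\|\tilde s_r-\tilde s_{r'}\|\le\theta$, if $r$ and $r'$ are in the same tree, if $r$ has a right mark, or if $r'$ has a left mark. Otherwise run the pair test.
>    - On (R), give $r$ the interval $[r,r']$ as its *right mark*.
>    - On (L), give $r'$ the interval $[r,r']$ as its *left mark*.
>    - On (E), join $r$ and $r'$ by an edge that carries the estimated ratio.
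> 3. In each tree, set $\hat\ell=1$ at one step. Define $\hat\ell$ on the rest of the tree by following the estimated ratios.
> 4. For each $i<j$, let $U$ be the set of steps in $I=[i,j-1]$ that have no mark contained in $I$. Output
> $$\hat s_{ij}=\frac{\sum_{r\in U}\hat\ell_r\tilde s_r}{\sum_{r\in U}\hat\ell_r}.$$

**Lemma 5.4** (Completion). *Algorithm 1 reads at most $13k$ entries. If the table is $\eta$-accurate and all $\|s_{ij}\|\le1$, then $\|\hat s_{ij}-s_{ij}\|\le\gamma$ for all $i<j$.*

*Proof.* Each step receives at most one mark of each kind, and the forest has fewer than $k$ edges. So there are fewer than $3k$ tests, and at most $k+4\cdot3k$ entries are read.

Fix $i<j$, with $I$ and $U$ as in the algorithm. Every step of $I\setminus U$ has length at most $3\lambda\ell(I)$. Hence $\ell(I\setminus U)\le\frac\gamma{10}\ell(I)$, and in particular $U\neq\emptyset$. For $r\in U$ put
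$$\omega_r=\frac{\ell_r}{\ell(U)},\qquad\hat\omega_r=\frac{\hat\ell_r}{\sum_{r'\in U}\hat\ell_{r'}},$$
and let $\bar s=\sum_{r\in U}\omega_rs_r$. By (1), $\|\bar s-s_{ij}\|\le\gamma/5$.

*Case 1: $U$ lies in one tree.* Paths in the tree have fewer than $k$ edges, so all the ratios $\hat\ell_r/\ell_r$ are within a factor $e^{k\lambda}$ of a common value. Thus
$$\sum_{r\in U}|\hat\omega_r-\omega_r|\le e^{2k\lambda}-1\le\gamma/10,$$
and $\|\hat s_{ij}-\bar s\|\le\gamma/10+\eta$.

*Case 2: $U$ meets at least two trees.* Let $r<r'$ be steps of $U$ in different trees. We claim that $\|\tilde s_r-\tilde s_{r'}\|\le\theta$.

If not, the pair was either tested, with outcome (R) or (L), or skipped because of a mark. In both cases, immediately after the visit, $r$ has a right mark or $r'$ has a left mark. By the order of the visits, this mark is contained in $[r,r']\subseteq I$. This contradicts $r,r'\in U$ and proves the claim.

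For two steps of $U$ in the same tree, both entries are within $\theta$ of the entry of a step of $U$ in another tree. So $\{\tilde s_r:r\in U\}$ has diameter at most $2\theta$, and so does its convex hull. Therefore $\|\hat s_{ij}-\bar s\|\le2\theta+\eta=\gamma/5+\eta$.

In both cases the total error is at most $2\gamma/5+\eta\le\gamma$. ∎

### 5.2 From multiclass to binary

The reduction needs much less than log-concavity.

**Definition 5.5.** For $\kappa\ge1$, a distribution is *$\kappa$-spread* if, for all unit vectors $u$ and all $t>0$,
$$\mathbb E\langle u,x\rangle^2\le1\qquad\text{and}\qquad\Pr[|\langle u,x\rangle|\le t]\le\kappa t.$$
A *direction learner* with label complexity $q_b$ is given a pool and a parameter $\xi$. For every unknown unit vector $u$, it requests at most $q_b(\xi)$ labels $\mathbf 1[\langle u,x\rangle>0]$. With probability at least $1-\xi$, it returns a unit vector within distance $\xi$ of $u$.

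For $w_i\ne w_j$, let $u_{ij}=(w_j-w_i)/\|w_j-w_i\|$. The comparison $A(x,j,i)$ is exactly a label for $u_{ij}$.

> **Algorithm 2: SortAndComplete**
>
> **Input:** $\varepsilon,\delta,\kappa$ and a direction learner.
>
> 1. Set $p=\varepsilon\delta/(4\kappa k^2)$ and $\gamma=p^4$. Take $\eta$ from (2), and set $\xi=p^2\eta/3$.
> 2. Draw $x_0\sim\mathcal D$ and sort the labels by their scores at $x_0$. Keep one representative of each group of tied labels, and renumber the representatives in increasing order.
> 3. Run Algorithm 1. When it first reads entry $ij$, run the direction learner for $u_{ij}$ with parameter $\xi$ on a fresh pool. From its output $\tilde u_{ij}$, supply
> $$\tilde s_{ij}=p\,\tilde u_{ij}/\langle\tilde u_{ij},x_0\rangle.$$
> 4. At a new point $x$, predict the order of $i$ and $j$ by the sign of $\langle\hat s_{ij},x\rangle$. Treat every discarded label as a copy of its representative.
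>
> If an operation is undefined, stop with an arbitrary output.

**Theorem 5.6.** *Let $\mathcal D$ be $\kappa$-spread. For every target in $\mathcal H^{k,d}$, Algorithm 2 achieves ranking error at most $\varepsilon$ with probability at least $1-\delta$. It makes at most*
$$13k\,q_b(\xi)+O(k\log k)$$
*comparisons, where $\xi\ge(\varepsilon\delta/(\kappa k))^{C}$ for an absolute constant $C$.*

*Proof.* Sorting takes $O(k\log k)$ queries, since two queries detect a tie. The query bound then follows from Lemma 5.4.

Almost surely, only identical rows tie at $x_0$, so discarded labels are handled correctly. Discarding labels only weakens the accuracy required in (2). We may therefore assume that the rows are distinct.

For the analysis, imagine running the direction learner in advance for every ordered pair, with separate pools and coins. Algorithm 2 inspects only some of the outputs, and all of them are independent of $x_0$. Consider the event that every pair satisfies
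$$\|\tilde u_{ij}-u_{ij}\|\le\xi,\qquad p\le|\langle u_{ij},x_0\rangle|\le\frac1p,\qquad|\langle\tilde u_{ij}-u_{ij},x_0\rangle|\le\frac\xi p.$$
By Definition 5.5 and Markov's inequality, this event fails with probability at most $k^2(\xi+\kappa p+2p^2)\le\delta$. Assume that it holds.

Take $t_i=\langle w_i,x_0\rangle/p$. After sorting, the slopes are $s_{ij}=p\,u_{ij}/\langle u_{ij},x_0\rangle$, so
$$p^2\le\|s_{ij}\|\le1.$$
Write $a=\langle u_{ij},x_0\rangle\ge p$ and $\tilde a=\langle\tilde u_{ij},x_0\rangle\ge p/2$. Then
$$\|\tilde s_{ij}-s_{ij}\|\le\frac{p\xi}a+\frac{p\,|\tilde a-a|}{a\tilde a}\le\xi+\frac{2\xi}{p^2}\le\eta.$$
Lemma 5.4 now gives $\|\hat s_{ij}-s_{ij}\|\le p^4\le p^2\|s_{ij}\|$ for every pair.

The vector $s_{ij}$ is a positive multiple of $w_j-w_i$. So the prediction for this pair at a fresh point $x$ can be wrong only if
$$|\langle s_{ij},x\rangle|\le p\|s_{ij}\|\qquad\text{or}\qquad|\langle\hat s_{ij}-s_{ij},x\rangle|\ge p\|s_{ij}\|.$$
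These events have probabilities at most $\kappa p$ and $p^2$. The ranking error is therefore at most $\binom k2(\kappa p+p^2)\le\varepsilon$. ∎

The last ingredient is a binary learner whose confidence costs no extra logarithmic factor. It is assembled from known tools in Appendix A.

**Lemma 5.7.** *For isotropic log-concave distributions and $\xi\le1/4$, there is a direction learner with $q_b(\xi)=O(d\log\frac1\xi)$. It need not know the distribution, and its pool size and running time are polynomial in $d$ and $1/\xi$.*

### 5.3 Proof of Theorem 5.1

By Fact 3.1, $\mathcal D$ is $2$-spread. Part 1 follows from Theorem 5.6 and Lemma 5.7.

**Counting.** The lower bounds share one argument. Let $\mathcal F$ be a finite family of targets such that each possible output is accurate for at most $N$ of them. Suppose that, with probability at least $7/8$, every permitted query on the pool has at most two possible answers over $\mathcal F$. By averaging, we can fix such a pool and the learner's coins so that it succeeds on at least $3/4$ of $\mathcal F$. With $q$ queries it has at most $2^q$ outputs, so
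$$2^qN\ge\tfrac34|\mathcal F|.\tag{3}$$

**Cells.** Reflecting a coordinate if necessary, assume that $\Pr[x_1>0]\ge1/2$. For any $m\ge1$, choose $-\infty=\sigma_0<\dots<\sigma_m=\infty$ so that the convex cells
$$C_i=\{x:\ x_1>0,\ \sigma_{i-1}<x_2/x_1<\sigma_i\}$$
have equal mass. This mass is at least $1/(2m)$. Put $v_1=0$ and $v_{i+1}=v_i+e_2-\sigma_ie_1$. On $C_i$, the unique maximizer of $\langle v_j,x\rangle$ is $j=i$. Let $\mathcal D_i$ be $\mathcal D$ conditioned on $C_i$.

**Part 2.** Take $m=\lfloor k/2\rfloor$. We first find, for each cell, a set $S_i$ of $M=\lceil\varepsilon^{-d/4}\rceil$ unit vectors whose halfspaces pairwise disagree with $\mathcal D_i$-probability at least $17\varepsilon$.

- For $d=2$, use lines through the origin at quantiles of $x_2/x_1$ spaced $17\varepsilon$ apart.
- For $d\ge3$, project orthogonally to the mean of $\mathcal D_i$ and whiten. This gives a linear map $T_i:\mathbb R^d\to\mathbb R^{d-1}$ under which $\mathcal D_i$ becomes isotropic log-concave. The unit sphere of $\mathbb R^{d-1}$ contains at least $\rho^{-(d-2)}$ points at mutual distance at least $\rho=17\varepsilon/c_1$. Pull back their halfspaces by $T_i$ and apply Fact 3.1(3).

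Since $d-2\ge d/3$ for $d\ge3$, both constructions give enough vectors once $\varepsilon_0$ is small.

For each $a\in\prod_iS_i$, define a target with labels $(i,\pm)$ and rows $v_i\pm\nu a_i$. If $k$ is odd, append a copy of the first row, which never wins.

Let $Z_\nu$ be the set of $x$ at which the two largest values of $\langle v_i,x\rangle$ differ by at most $2\nu\|x\|$. For $m=1$ this set is empty. The $v_i$ are distinct, so $\mathcal D(Z_\nu)\to0$ as $\nu\to0$. Choose $\nu>0$ so that $\mathcal D(Z_\nu)\le\varepsilon$ and the pool avoids $Z_\nu$ with probability at least $7/8$. Outside $Z_\nu$, the winning index $i$ does not depend on $a$. So even an argmax query has only two possible answers there.

Almost everywhere on $C_i\setminus Z_\nu$, the label is $(i,\operatorname{sign}\langle a_i,x\rangle)$. An output with error at most $\varepsilon$ disagrees with this rule on total mass at most $2\varepsilon$. On at least half of the cells its conditional disagreement is therefore at most $8\varepsilon$, and on each such cell it determines $a_i$. Thus $N\le2^mM^{m/2}$, and (3) gives
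$$q\ge\frac m2\log_2M-m-1=\Omega\Big(kd\log\frac1\varepsilon\Big).$$

**Part 3.** By Part 2, it suffices to prove the bounds $\Omega(k\log k)$ for error and $\Omega(kd\log k)$ for ranking error, and only for large $k$.

For the first bound, take $m=k$ and consider all $k!$ assignments of labels to the rows $v_i$. An accurate output has conditional error at most $4\varepsilon<1/2$ on at least half of the cells, and so determines their labels. Thus $N\le2^k\lfloor k/2\rfloor!$, and (3) gives $q=\Omega(k\log k)$.

For the second bound, let $m=\lfloor(k-1)/4\rfloor$ and fix the reference rows $(40j/m)e_1$ for $-m\le j\le m$. At least $(k-1)/2$ rows remain. Choose each of them freely from a subset of the unit ball with mutual distances at least $2000/m$ and size at least $(m/2000)^d$.

Suppose two targets have different rows $w\ne w'$ for some label. By Chebyshev's inequality and Fact 3.1(1), with probability at least $1-\frac3{16}-\frac25>\frac25$,
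$$|\langle w,x\rangle|\le4,\qquad|\langle w',x\rangle|\le4,\qquad\tfrac1{10}\le|x_1|\le4,\qquad|\langle w-w',x\rangle|\ge\tfrac{200}m.$$
At such a point, the reference scores form an arithmetic progression that spans $[-4,4]$ and has step at most $160/m$. One of them lies strictly between $\langle w,x\rangle$ and $\langle w',x\rangle$, so the two rankings differ. Hence $N=1$ for $\varepsilon\le1/5$, and (3) gives $q=\Omega(kd\log k)$. ∎

*Remark.* Theorem 5.6 also applies beyond log-concave distributions. Appendix B gives a nearly identical query bound for a larger family, which covers classifiers with bias terms on Gaussian data. There the pool size is not polynomially bounded.

## 6 Conclusions

Under log-concave distributions, label comparisons save a factor of at least $\Omega(k/\log k)$ over simulation in every dimension, whatever the neighborhood graph. The saving is $\Omega(k)$ when $\varepsilon\le k^{-\Omega(1)}$. Without distributional assumptions, they save only a constant factor once $d\ge3$.

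Several questions remain. For classification with large $d$ and moderate $\varepsilon$, our bounds differ by a factor of up to $\log k$. The accuracy required of the binary learner is a high-degree polynomial, and we have not evaluated the algorithm empirically. Finally, we assumed exact answers. If the noise grows as two scores approach each other, nearby rows become expensive to compare, and a different choice of pairs may be needed.

## Appendix A: Proof of Lemma 5.7

We use three published results.

- **Margin-based learning** (Balcan and Long, 2013, Theorem 5 and the remarks after Theorem 6). For $d\ge4$ and isotropic log-concave data, a homogeneous halfspace can be learned to error $\varepsilon'<1/4$, with probability $1-\delta'$, from $O\big((d+\log\frac1{\delta'}+\log\log\frac1{\varepsilon'})\log\frac1{\varepsilon'}\big)$ labels. The output is a homogeneous halfspace, and the time and pool size are polynomial.
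- **Extent of a convex body** (Kannan et al., 1995). If $V$ is uniform on a convex body $K\subset\mathbb R^d$ with centroid $z$, then $|\langle x,v-z\rangle|\le(d+1)\sqrt{\operatorname{Var}\langle x,V\rangle}$ for all $v\in K$ and all $x$.
- **Sampling** (see Lovász and Vempala, 2007). An intersection of the unit ball with given halfspaces that contains a ball of radius $r$ can be sampled nearly uniformly. The time is polynomial in $d$, $1/r$, the number of halfspaces and the inverse of the total variation error.

If $d\ge1/\xi$, use margin-based learning with $\varepsilon'$ and $\delta'$ small constant multiples of $\xi$. This takes $O(d\log\frac1\xi)$ labels, and Fact 3.1(3) converts error into distance. From now on assume that $d<1/\xi$.

**The learner.** Let $K$ be the set of $v$ in the unit ball with $y\langle v,x\rangle\ge0$ for every queried example $(x,y)$, where $y=\pm1$. It contains $u$, and almost surely it has nonempty interior. The *balance* of $x$ is the smaller of the two fractions into which $x^\perp$ divides the volume of $K$. Set
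$$Q=\lceil C_2d\log(1/\xi)\rceil,\qquad N=\lceil C_1(d/\xi)\log(3Q/\xi)\rceil,$$
where first $C_1$ and then $C_2$ are chosen large enough.

In each of at most $Q$ rounds, draw $N$ fresh points and estimate their balances within $0.05$ by sampling from $K$. Query the first point whose estimate is at least $0.25$. If there is none, stop and return any unit vector in $K$.

**It does not stop too early.** Suppose that $K$ contains two unit vectors more than $\xi$ apart. Choose a unit vector $a$ whose span contains the centroid $z$ of $K$. The unit vectors within distance $\xi/4$ of this line form two disjoint caps, each of diameter $\xi/2$. The unit vectors of $K$ form a connected set, so one of them lies outside both caps. Write it as $v=v_1a+v_2b$, where $b\perp a$ is a unit vector and $v_2\ge\xi/4$.

Let $\phi=\xi/(2000(d+1))$. By Fact 3.1(2), with probability at least $c_0\phi/10$ a fresh point satisfies
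$$|\langle x,a\rangle|\le\phi,\qquad\tfrac1{20}\le\langle x,b\rangle\le\tfrac1{10}.$$
For such a point, $|\langle x,z\rangle|\le\phi$ and $\langle x,v-z\rangle\ge\xi/80-2\phi\ge\xi/100$. So, for $V$ uniform on $K$, the log-concave variable $\langle x,V\rangle$ has mean at most $\phi$ in absolute value and standard deviation at least $20\phi$. By Fact 3.1(1), the balance of $x$ is at least $1/e-1/20>0.3$.

By the choice of $N$, except with probability $\xi/3$, such a point appears in every round in which $K$ contains two unit vectors more than $\xi$ apart. Provided the estimates are accurate, the learner can therefore stop only with an output within $\xi$ of $u$.

**It stops in time.** Let $g=\xi/(9QN)$ and $\rho=g^2/\sqrt d$. Except with probability $QN(2g+g^2)\le\xi/3$, all pool points satisfy $|\langle u,x\rangle|\ge g$ and $\|x\|\le\sqrt d/g$. Then $K$ always contains the ball of radius $\rho/2$ around $u/2$. In particular, all the balance estimates can be computed in polynomial time, with total failure probability at most $\xi/3$.

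Each query leaves at most $4/5$ of the volume of $K$. Since $d<1/\xi$, the number of queries is at most
$$\frac{d\log(2/\rho)}{\log(5/4)}=O\Big(d\log C_2+d\log\frac1\xi\Big).$$
This is less than $Q$ for large $C_2$, so the learner stops within $Q$ rounds. The total failure probability is at most $\xi$. ∎

## Appendix B: Other Distributions and Bias Terms

**Corollary B.1.** *Suppose $\mathcal D$ is $\kappa$-spread and gives positive mass to every nonempty open cone that is symmetric about the origin. With a large enough pool, whose size may depend on $\mathcal D$, the class $\mathcal H^{k,d}$ can be learned to ranking error $\varepsilon$ with probability $1-\delta$ from $O\big(kd\log\frac{\kappa kd}{\varepsilon\delta}\big)$ comparisons.*

*Proof.* By Theorem 5.6, it suffices to give a direction learner with $q_b(\xi)=O(d\log(d/\xi))$. Let $\nu=\xi/(14d^2)$. By compactness of the sphere, a large enough pool has the following property with probability $1-\xi$: every unit vector is within $\nu$ of $\pm x/\|x\|$ for some pool point $x$. For any $z\neq0$, one label then gives the sign of $\langle u,z\rangle$, correctly whenever $|\langle u,z\rangle|>\nu\|z\|$.

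Query the coordinate vectors, and flip axes so that every $u_r\ge-\nu$. A tournament with queries $e_r-e_{r'}$ finds a coordinate, say the first, with
$$u_1\ge\max_ru_r-2d\nu\ge\frac1{2\sqrt d}.$$
All the ratios $u_r/u_1$ then lie in $[-2,2]$. For $|t|\le2$, the query $e_r-te_1$ is answered correctly unless $|t-u_r/u_1|\le6\sqrt d\,\nu$. Binary search therefore finds each ratio within $7\sqrt d\,\nu$ using $O(\log(1/\nu))$ labels. The normalized vector of estimated ratios is within $14d\nu\le\xi$ of $u$. ∎

For example, let $x=(x',1)$ with $x'$ standard Gaussian. For a unit vector $(v,b)$, the variable $\langle v,x'\rangle+b$ has second moment $1$. Either $\|v\|\ge1/2$ or $|b|\ge3/4$, and in both cases its density on $[-\frac14,\frac14]$ is at most $1$. So this distribution is $4$-spread. Every nonempty symmetric open cone meets the hyperplane $x_d=1$ in a nonempty open set, so the cone condition holds too. Corollary B.1 therefore covers classifiers with arbitrary bias terms on Gaussian data.
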